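# Trading SOS Order against Branching in Global Polynomial Optimization: Nearly Sharp Bounds and a Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohammadi and Peet solve polynomial optimization problems to accuracy $\epsilon$ by bisecting boxes and bounding each box with an SOS relaxation of order $k$. They leave open how large $k$ must be. We determine, up to logarithmic factors, the worst-case trade-off between $k$ and the number of branches when $k$ is at least a sufficiently large multiple of $\log(1/\epsilon)$. In this range, for every fixed problem with rational data and a nonempty feasible set in $[-1,1]^n$, $n\ge2$, their algorithm needs at most $1+(\epsilon k^2)^{-(n-1)}$ iterations, up to logarithmic factors. On an explicit problem, a constant multiple of $(\epsilon k^2)^{-(n-1)}$ is necessary, both for their algorithm and for any cover by boxes that certifies accuracy $\epsilon$ with the same relaxation. The restriction on $k$ cannot be removed. At order $o(\log(1/\epsilon))$, problems in three variables can require an arbitrarily large power of $1/\epsilon$ boxes. Quadratic problems in $n$ variables can require $2^{2^{n-3}-8k-3}$ boxes at constant accuracy.

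## I. Introduction

A Global Polynomial Optimization (GPO) problem asks for

$$f^*:=\min_{x\in S}f(x),\qquad S:=\{x\in\mathbb R^n: g_i(x)\ge0,\ i=1,\dots,s\},\tag{1}$$

where $f$ and the $g_i$ are polynomials. An equality constraint is written as two inequalities. The Sum of Squares (SOS) and Moment hierarchies [2], [3] give lower bounds on $f^*$. These converge under the hypothesis of Putinar's theorem [4], but they do not by themselves supply a minimizer.

Mohammadi and Peet [1] obtain an approximate minimizer by branch and bound. Their algorithm $E_k$ performs $l$ bisections, guided by relaxations of order $k$. They prove that $l=O(\log(1/\epsilon))$ gives accuracy $\epsilon$ once $k$ is large enough. They state no bound on $k$, remark that their proof implies an exponential one, and leave the error at a given order to later work. One would hope that additional branches, which cost one small semidefinite program each, could replace a high order. This paper determines how far that is possible in the worst case.

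Without branching, the required order is now understood. The bound of Nie and Schweighofer [5] was made polynomial by Baldi and Mourrain [6]. The sharp worst-case order $\epsilon^{-1/2}\log^2(1/\epsilon)$ is due to Taveira Blomenhofer et al. [7] and to Zhao and Gan [8], and the lower bound $\epsilon^{-1/2}$ goes back to Stengle [9]. The constants in the sharp bound depend on the constraints, which change at every branch. Henrion, Le Franc and Magron [10] show that the order needed for exactness can blow up as a constraint varies, even in one variable.

The effect of branching has been studied under the name of the cluster problem [11], [12], where box counts are estimated from the convergence order of a fixed bounding scheme. Ahmadi, Dash, Hua and Stellato [13] combine SOS certificates with subdivision. These results do not give matching bounds jointly in the order and the number of boxes.

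In Sec. V we show that $(64n\epsilon k^2)^{-(n-1)}$ boxes can be necessary to certify accuracy $\epsilon$, however the boxes are chosen. A bound of the same form holds for the iterations of $E_k$. On this example, branching saves at most logarithmic factors in the total number of moments, even if the order varies from box to box.

In Sec. VI we show that low orders are much worse. For $n\ge3$ and even $d$, a problem of degree $d$ requires $\frac14\,256^{-k}(2\epsilon)^{1-d^{n-2}/2}$ boxes for all $\epsilon\le1/4$. This can far exceed the number of points in an $\epsilon$-grid.

In Sec. VII we prove, for rational data, that $E_k$ attains the bound of Sec. V up to logarithmic factors once $k$ exceeds a large multiple of $\log(1/\epsilon)$. In particular, the worst-case order that $E_k$ needs in order to succeed in $O(\log(1/\epsilon))$ iterations is $\epsilon^{-1/2}$, up to logarithmic factors. As in [1], no constraint qualification is assumed, and both examples are degenerate.

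## II. Notation

A *box* is a set $Q=\prod_j[a_j,b_j]\subset[-1,1]^n$ with $a_j<b_j$. It is *dyadic of depth $e$* if it arises from $[-1,1]^n$ by $e$ bisections, each along a longest edge. Its longest edge is then $h=2^{1-\lfloor e/n\rfloor}$, all its edges have length $h$ or $h/2$, and its vertices lie in $(h/2)\mathbb Z^n$.

We write $\|p\|_1$ for the sum of the absolute values of the coefficients of a polynomial $p$. This norm is submultiplicative. A rational polynomial has *height at most $H$* if each coefficient is a ratio of integers of absolute value at most $H$. Logarithms are to base 2.

If $Q$ has center $z$ and half-widths $r_j$, we put

$$p_Q(\xi):=p(z_1+r_1\xi_1,\dots,z_n+r_n\xi_n),\qquad \omega(Q):=\|f_Q-f(z)\|_1 .$$

## III. Problem Statement

We assume throughout that $n\ge2$, $k\ge2$ and $\emptyset\ne S\subset[-1,1]^n$. For a box $Q$, let $w_j:=(b_j-x_j)(x_j-a_j)$. Let $M_Q^{(k)}$ be the cone of polynomials

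$$\sigma_0+\sum_i\sigma_ig_i+\sum_j\sigma_j'w_j$$

with SOS multipliers and all terms of degree at most $k$. The bounding subroutine of [1] is

$$B_k(Q):=\sup\{\lambda: f-\lambda\in M_Q^{(k)}\}.$$

It satisfies $B_k(Q)\le f^*(Q):=\inf_{S\cap Q}f$.

**Algorithm $E_k$** [1]. The parameters are a tolerance $\eta>0$ and an integer $l\ge1$. The algorithm keeps a list of boxes, initially $[-1,1]^n$ alone. At iteration $m=0,\dots,l-1$ it does the following.

1. Set $\theta_m:=\min_QB_k(Q)+m\eta/(l+1)$, the minimum being over the list.
2. Select a box of least volume among the listed boxes with $B_k(Q)\le\theta_m$.
3. Replace it by its two halves along a longest edge.

The output $x$ is the center of one half of the last selected box. Our results hold for every way of breaking ties. Following [1], we call $x$ an *$\epsilon$-solution* if some $y\in S$ satisfies $\|x-y\|<\epsilon$ and $f(y)\le f^*+\epsilon$.

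To treat other branching rules as well, we use the following quantity.

**Definition 1.** $N_k(\epsilon)$ is the least number of boxes that cover $[-1,1]^n$ and each satisfy $B_k(Q)\ge f^*-\epsilon$.

The boxes may overlap and have any shape. Thus every rectangular branch and bound method that uses $B_k$ to certify accuracy $\epsilon$ has at least $N_k(\epsilon)$ leaves.

## IV. Background on SOS Certificates over Boxes

We use three known facts.

**Nested boxes** [1, Lemmas 2 and 3]. If $a\le a'<b'\le b$, then

$$(b-x)(x-a)=\alpha\,(b'-x)(x-a')+\beta\,(x+c)^2\tag{2}$$

for some $\alpha,\beta\ge0$ and $c\in\mathbb R$. Hence $Q'\subset Q$ implies $B_k(Q')\ge B_k(Q)$. Since the list always covers $S$, the thresholds of $E_k$ satisfy

$$\theta_m+\frac{(m'-m)\eta}{l+1}\le\theta_{m'}\le f^*+\eta\qquad(m\le m').\tag{3}$$

**Coefficient domination** (see, e.g., [8, Lemma 3.1]). On the box $[-1,1]^n$, every polynomial $p$ satisfies

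$$\|p\|_1+p\in M^{(2\deg p)}.\tag{4}$$

Indeed, $2(1\pm\xi^\alpha)=(1\pm\xi^\alpha)^2+1-\xi^{2\alpha}$, and $1-\xi^{2\alpha}$ telescopes into square multiples of the $1-\xi_j^2$. After rescaling, we obtain for $k\ge2\deg f$

$$B_k(Q)\ge f(z)-\omega(Q),\qquad |f-f(z)|\le\omega(Q)\ \text{ on }Q.\tag{5}$$

**The Positivstellensatz with degree bounds** [14], [15]. Let $F,G_1,\dots,G_r$ be real polynomials of degree at most $d$ in $n$ variables. Suppose $F>0$ on the possibly empty set where all $G_i\ge0$. Then

$$F\sum_{I}\sigma_IG^I=1+\sum_{I}\sigma_I'G^I,\qquad G^I:=\prod_{i\in I}G_i,\tag{6}$$

where $I$ ranges over the subsets of $\{1,\dots,r\}$. The $\sigma_I,\sigma_I'$ are SOS, with degrees bounded in terms of $n,r,d$ alone.

## V. A Lower Bound on the Number of Branches at Every Order

Algorithm $E_k$ is only required to return a point. We first show that, for certain objectives, it cannot do so without also certifying the optimal value.

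**Lemma 1.** Let $f=\sum_{j\in J}x_j-\frac13$ with $\nu:=|J|\ge1$, and suppose $f^*=0$. If $\eta\le\epsilon$ and $E_k$ returns an $\epsilon$-solution, then $l\ge N_k(27\nu^2\epsilon)$.

*Proof.* Let $Q$ be the last selected box and $h$ its longest edge. The output $x$ lies in $(h/4)\mathbb Z^n$, and $4/h$ is a power of two. Hence $|f(x)|\ge h/12$. Since $x$ is an $\epsilon$-solution, $|f(x)|\le\epsilon+\sqrt\nu\,\epsilon\le2\nu\epsilon$. As $f$ is affine, (5) gives

$$B_k(Q)\ge\min_Qf\ge f(x)-\nu h\ge-13\nu|f(x)|\ge-26\nu^2\epsilon .$$

When $Q$ was selected, the list consisted of $l$ boxes covering $[-1,1]^n$. Each had bound at least $B_k(Q)-\eta\ge-27\nu^2\epsilon$. ∎

The next lemma is a scaled form of Stengle's argument [9].

**Lemma 2.** Let $\epsilon>0$, and let $\psi\ge0$ be a univariate polynomial of degree at most $k$ with $\psi(0)=0$. If $y+\epsilon\ge y\psi(y)$ on $[-r,r]$, then $r\le32\epsilon k^2$.

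*Proof.* Suppose $r>32\epsilon k^2$. The hypothesis gives $\psi\le2$ on $[\epsilon,r]$ and $\psi(-2\epsilon)\ge1/2$. Let $\mu$ be the maximum of $\psi$ on $[-2\epsilon,r]$. By Markov's inequality, $|\psi'|\le2k^2\mu/r\le\mu/(16\epsilon)$ on this interval. Thus $\mu\le2+3\mu/16$, so $\mu<4$. Since $\psi(0)=0$, we get $\psi(-2\epsilon)\le\mu/8<1/2$, a contradiction. ∎

We now place this obstruction along a hyperplane that is transversal to every coordinate axis.

**Theorem 1.** Consider Problem (1) with $f=x_1+\dots+x_n-\frac13$ and the constraints $f^3\ge0$ and $1-x_j^2\ge0$, $j=1,\dots,n$. For all $k\ge2$ and $\epsilon>0$,

$$N_k(\epsilon)\ge(64n\,\epsilon k^2)^{-(n-1)} .$$

If $\eta\le\epsilon$ and $E_k$ returns an $\epsilon$-solution, then $l\ge(1728n^3\epsilon k^2)^{-(n-1)}$.

*Proof.* Here $f^*=0$. Let $B_k(Q)\ge-\epsilon$, and fix $\epsilon'>\epsilon$. Then $f+\epsilon'\in M_Q^{(k)}$. Hence $f+\epsilon'\ge\sigma f^3$ on $Q$ for some SOS $\sigma$ with $\deg(\sigma f^3)\le k$.

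Suppose two points of $Q\cap\{f=0\}$ differ by $2r$ in coordinate $j$, and let $x^0$ be their midpoint. The segment $x^0+ye_j$, $|y|\le r$, lies in $Q$, and $f=y$ on it. Lemma 2, applied to $\psi(y)=y^2\sigma(x^0+ye_j)$, gives $r\le32\epsilon'k^2$. Letting $\epsilon'\to\epsilon$, we find that $Q\cap\{f=0\}$ has extent at most $64\epsilon k^2$ in every coordinate.

Project onto the first $n-1$ coordinates. The image of $[-1,1]^n\cap\{f=0\}$ contains $[0,1/n]^{n-1}$. The image of $Q\cap\{f=0\}$ covers at most the fraction

$$\min\{1,\,64n\epsilon k^2\}^{n-1}\tag{7}$$

of the volume of that cube. This proves the first claim. The second follows from Lemma 1. ∎

A relaxation of order $k$ has $\binom{n+k}{n}\ge k^n/n!$ moments. The following corollary therefore bounds the total size of the relaxations.

**Corollary 1.** For the problem in Theorem 1, suppose boxes $Q_1,\dots,Q_N$ cover $[-1,1]^n$ and $B_{k_i}(Q_i)\ge-\epsilon$ for arbitrary orders $k_i\ge2$. Then $\sum_ik_i^n\ge(64n\epsilon)^{-n/2}$.

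*Proof.* The fractions (7) sum to at least 1. Since $n-1\ge n/2$, the $i$-th fraction is at most $(64n\epsilon k_i^2)^{n/2}$. ∎

By [7], [8], a single box attains this size up to logarithmic factors.

## VI. A Stronger Lower Bound below Logarithmic Order

In this section we exploit boxes that contain no feasible point but are not recognized as empty. The system $u\ge0$, $v\ge0$, $uv\le-\rho^2$ is infeasible. Nevertheless, the following functional satisfies its order-$k$ relaxation on a square of half-width $256^k\rho$. Its signs are modeled on the non-Archimedean example of Jacobi and Prestel [16, Example 4.6], and its magnitudes are the classical log-normal moments.

**Lemma 3.** Let $\rho>0$ and $r\ge256^k\rho$. There is a linear functional $\mathcal L$ on $\mathbb R[u,v]$ with $\mathcal L(1)=1$ and $\mathcal L(p^2g)\ge0$ in both of the following cases:

- $g\in\{1,\ u,\ v,\ -uv-\rho^2\}$ and $p$ is arbitrary;
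- $g\in\{r^2-u^2,\ r^2-v^2\}$ and $2\deg p+2\le k$.

*Proof.* Define

$$\mu(i,j):=\rho^{i+j}16^{\,i^2+j^2},\qquad \mathcal L(u^iv^j):=(-1)^{ij}\mu(i,j).$$

For $\alpha,\beta,e\in\mathbb N^2$, the parallelogram law gives

$$\mu(\alpha+\beta+e)=16^{-\|\alpha-\beta\|^2}\sqrt{\mu(2\alpha+e)\,\mu(2\beta+e)} .$$

Also $\sum_{\gamma\in\mathbb Z^2\setminus\{0\}}16^{-\|\gamma\|^2}\le(17/15)^2-1<1/3$.

Let $p$ have coefficients $p_\alpha$, and put $\mathcal E_e:=\sum_\alpha p_\alpha^2\,\mu(2\alpha+e)$. In the expansion of $\mathcal L(u^{e_1}v^{e_2}p^2)$, the diagonal terms sum to $(-1)^{e_1e_2}\mathcal E_e$. By the two estimates above and $2|ab|\le a^2+b^2$, the other terms have total absolute value at most $\mathcal E_e/3$. Hence

$$\tfrac23\mathcal E_e\le(-1)^{e_1e_2}\mathcal L(u^{e_1}v^{e_2}p^2)\le\tfrac43\mathcal E_e .$$

This settles $g=1,u,v$. Since $\mathcal E_{(1,1)}\ge256\rho^2\mathcal E_{(0,0)}$, it also settles $g=-uv-\rho^2$.

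Finally, if $2\alpha_1+2\le k$, then

$$\frac{\mu(2\alpha+(2,0))}{\mu(2\alpha)}=\rho^2\,16^{8\alpha_1+4}\le\rho^2\,16^{4k-4}\le\frac{r^2}2 .$$

Thus $\mathcal E_{(2,0)}\le r^2\mathcal E_{(0,0)}/2$, which settles $g=r^2-u^2$. The case $r^2-v^2$ is symmetric. ∎

We make $\rho$ small by repeated powering, a familiar device in degree lower bounds [17]. We then move the obstruction along a curve, so that every cover must cut the curve into very short pieces.

Let $n\ge3$ and let $d\ge2$ be even. Put $y_3:=x_3-\frac13$, $y_j:=x_j$ for $j\ge4$, $u:=x_1-y_3$ and $v:=x_2-y_3$. Consider

$$\begin{aligned}\min\quad&y_3\\ \text{subject to}\quad&u\ge0,\quad v\ge0,\quad -uv-y_n^d\ge0,\\&y_{j+1}=y_j^d\quad(3\le j<n),\qquad 1-x_j^2\ge0\quad(1\le j\le n).\end{aligned}\tag{8}$$

**Theorem 2.** Let $A:=d^{\,n-2}/2$. For Problem (8), all $k\ge2$ and all $0<\epsilon\le1/4$,

$$N_k(\epsilon)\ge\tfrac14\,256^{-k}(2\epsilon)^{1-A}.$$

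If $\eta\le\epsilon\le1/108$ and $E_k$ returns an $\epsilon$-solution, then $l\ge\frac14\,256^{-k}(54\epsilon)^{1-A}$.

*Proof.* At a feasible point, $y_3^{2A}=y_n^d\le-uv\le0$. The point $(0,0,\frac13,0,\dots,0)$ is feasible, so $f^*=0$.

For $t\in[-2\epsilon,-\epsilon]$, let

$$X(t):=\bigl(t,\ t,\ t+\tfrac13,\ t^d,\ \dots,\ t^{d^{n-3}}\bigr)\in[-1,1]^n ,$$

where only the first three entries occur if $n=3$. Every coordinate is monotone in $t$. Hence $\{t:X(t)\in Q\}$ is a closed interval, possibly empty, for every box $Q$.

Put $r:=256^k(2\epsilon)^A$, and suppose this interval has length at least $2r$. Its midpoint $t_0$ satisfies $t_0<-\epsilon$, and the first two edges of $Q$ both contain $[t_0-r,t_0+r]$.

Take any representation of $y_3-\lambda$ in $M_Q^{(k)}$. Fix $x_3,\dots,x_n$ at their values in $X(t_0)$, so that $x_1=t_0+u$ and $x_2=t_0+v$. The constraints change as follows.

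- The equality constraints vanish.
- The first three constraints become $u$, $v$ and $-uv-\rho^2$, where $\rho=|t_0|^A\le256^{-k}r$.
- For $j\ge3$, both $w_j$ and $1-x_j^2$ become nonnegative constants.
- For $j=1,2$, identity (2) writes each of $w_j$ and $1-x_j^2$ as a square plus a nonnegative multiple of $r^2-u^2$ or $r^2-v^2$.

Applying the functional of Lemma 3 gives $t_0-\lambda\ge0$. Hence $B_k(Q)\le t_0<-\epsilon$.

So each box in Definition 1 covers a parameter interval of length less than $2r$. Therefore $N_k(\epsilon)\ge\epsilon/(2r)$, which is the first claim. Lemma 1 with $\nu=1$ gives the second. ∎

**Corollary 2.**

(a) For every $c>0$ there is a problem in three variables with rational data such that $N_k(\epsilon)\ge\epsilon^{-c}$ for all sufficiently small $\epsilon$ and all $2\le k\le c\log(1/\epsilon)$.

(b) For $d=2$ and every $n\ge3$, Problem (8) satisfies $N_k(1/4)\ge2^{\,2^{n-3}-8k-3}$.

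*Proof.* For (a), we have $256^{-k}\ge\epsilon^{8c}$, so it suffices to take $n=3$ and an even $d$ with $d/2-1>9c$. Part (b) is Theorem 2 with $A=2^{n-3}$. ∎

The problem in (b) has $O(n)$ constraints, of degree at most two and bounded height. The number of boxes is doubly exponential in $n$ even at the exponential order $k=2^{n-7}$.

## VII. Convergence and Complexity of $E_k$ above Logarithmic Order

We now show that Theorem 1 is nearly tight once $k$ passes the logarithmic threshold.

In this section, $f$ and the $g_i$ are rational, of degree at most $d$ and height at most $H$, where $d,H\ge2$. We assume $\|f\|_1\le L$ with $L\ge1$, and $0<\epsilon\le1/2$. All constants, including those in $O(\cdot)$, depend only on $n,s,d,L$. Put

$$\Lambda:=\log(H/\epsilon).$$

Since $|z_j|+r_j\le1$, expanding each monomial shows that a box with longest edge $h$ satisfies $\omega(Q)\le dLh/2$. Let $D$ be the least positive integer with

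$$2^{1-\lfloor D/n\rfloor}dL\sqrt n\le\frac{\epsilon}{8D},$$

and put $\tau_0:=\epsilon/(8D)$. Then $D=O(\Lambda)$. A dyadic box of depth $D$ has diameter at most $\tau_0$ and satisfies $\omega(Q)\le\tau_0/2$.

The first lemma bounds the error on all relevant boxes at once. It rests on Lemma 6 in the Appendix.

**Lemma 4.** There is a constant $C_1$ with the following property. Let $k\ge C_1\Lambda$ and $\tau_0\le\tau\le\epsilon$, and put

$$\Omega(\tau):=\tau\max\Bigl\{\frac12,\ \frac{k^2}{C_1\Lambda^4}\Bigr\}.$$

Let $Q$ be dyadic of depth at most $D$.

(a) If $S\cap Q=\emptyset$, then $B_k(Q)=+\infty$.

(b) If $S\cap Q\ne\emptyset$ and $\omega(Q)\le\Omega(\tau)$, then $B_k(Q)\ge f^*(Q)-\tau$.

*Proof.* Take $C_1\ge2d$, so that (5) applies. The polynomials $f_Q$ and $(g_i)_Q$, and the number $\omega:=\omega(Q)$, are rational of height $2^{O(\Lambda)}$. If $S\cap Q=\emptyset$, Lemma 6(a) gives $-1\in M_Q^{(k)}$ for large $C_1$. Together with (5), this proves (a).

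If $\omega\le\tau/2$, then (b) follows from (5). Otherwise, choose a rational $\lambda\in[f^*(Q)-\tau/2,\,f^*(Q))$ of height $O(1/\tau)$, and set

$$F:=\frac{f_Q-\lambda}{12\omega},\qquad\delta:=\frac{\tau}{48\omega}<\frac12 .$$

Then $F$ has height $2^{O(\Lambda)}$ and is positive on the rescaled feasible set. Also $\|f_Q-\lambda\|_1\le2\omega+\tau/2\le3\omega$, so $\|F\|_1\le1/4$.

The inequalities $\tau/2<\omega\le\Omega(\tau)$ give $k\ge(C_1/48)^{1/2}\delta^{-1/2}\Lambda^2$. For large $C_1$, Lemma 6(b) therefore yields $f-\lambda+\tau/2\in M_Q^{(k)}$. This proves (b). ∎

The second lemma accounts for the exponent $n-1$.

**Lemma 5.** Let $K\ge1$ and $\Omega>0$. The number of dyadic boxes $Q$, with center $z$, such that $\omega(Q)>\Omega$ and $|f(z)-f^*|\le K\omega(Q)$ is $O(K\Omega^{1-n})$.

*Proof.* Put $p:=f-f^*$ and $a:=1/(4nK)$, and let $Q$ be such a box. We claim that

$$r_j\,|\partial_j\partial^\beta p(z)|>a\,|\partial^\beta p(z)|\tag{9}$$

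for some $j$ and some multi-index $\beta$, which necessarily has $|\beta|<d$. Otherwise $r^\alpha|\partial^\alpha p(z)|\le a^{|\alpha|}|p(z)|$ for all $\alpha$. Taylor's formula then gives

$$\omega(Q)\le(e^{na}-1)|p(z)|\le2naK\,\omega(Q)=\omega(Q)/2,$$

which is impossible.

Fix $j$, $\beta$, the longest edge $h$, and one of the at most $2^n$ shapes with that longest edge. The centers of the dyadic boxes of this shape lie on at most $(4/h)^{n-1}$ lines in direction $e_j$, with spacing $2r_j$.

Let $\psi$ be the restriction of $\partial^\beta p$ to one such line. If (9) holds at a center $z$ on the line, then $\psi$ is nonconstant. The identity $\psi'(y)/\psi(y)=\sum_\zeta(y-\zeta)^{-1}$ shows that $z_j$ lies within $dr_j/a$ of one of the at most $d$ complex roots $\zeta$. So each line carries at most $d(1+d/a)=O(K)$ such centers.

Thus there are $O(Kh^{1-n})$ boxes for each $h$. Only powers of two with $h>2\Omega/(dL)$ occur. Summing the geometric series completes the proof. ∎

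**Theorem 3.** Under the assumptions of this section, there is a constant $C=C(n,s,d,L)$ such that the following hold whenever $k\ge C\Lambda$.

(a) $\displaystyle N_k(\epsilon)\le1+C\Bigl(\frac{\Lambda^4}{\epsilon k^2}\Bigr)^{n-1}$.

(b) Algorithm $E_k$ with $\eta=\epsilon/2$ returns an $\epsilon$-solution for every

$$l\ge C\Lambda+C\Bigl(\frac{\Lambda^6}{\epsilon k^2}\Bigr)^{n-1}.$$

*Proof.* (a) Starting from $[-1,1]^n$, bisect along a longest edge every box with $B_k(Q)<f^*-\epsilon$. By Lemma 4, such a box of depth at most $D$ meets $S$ and has $\omega(Q)>\Omega(\epsilon)\ge\epsilon/2$. Its depth is therefore less than $D$, so the process stops.

By (5), every bisected box satisfies $|f(z)-f^*|\le\omega(Q)$. Lemma 5 bounds the number of bisections by $O(\Omega(\epsilon)^{1-n})$, which proves (a).

(b) Call a selected box *coarse* if its depth is less than $D$ and $\omega(Q)>\Omega(\tau_0)$. By (3), a coarse box has $B_k(Q)\le f^*+\eta$, so it meets $S$ by Lemma 4(a). Since $\omega(Q)>\tau_0/2=\eta/(8D)$, (5) gives

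$$|f(z)-f^*|\le\omega(Q)+\eta\le(1+8D)\,\omega(Q).$$

No box is selected twice. By Lemma 5, the number of iterations that select a coarse box is at most

$$N_c=O\bigl(D\,\Omega(\tau_0)^{1-n}\bigr)=O\Bigl(\bigl(\Lambda^6/(\epsilon k^2)\bigr)^{n-1}\Bigr).$$

We next show that every other iteration makes permanent progress after a delay of $\Delta:=\lceil(l+1)/(4D)\rceil$ iterations. Suppose iteration $m$ selects a box $Q$ of depth $e$ that is not coarse. Let $Q'\supset Q$ be its ancestor of depth $\min\{e,D\}$, possibly $Q$ itself. Then $\omega(Q')\le\Omega(\tau_0)$ and $B_k(Q')\le\theta_m$. By Lemma 4,

$$\text{some }y\in S\cap Q'\text{ has }f(y)\le\theta_m+\tau_0.\tag{10}$$

At every iteration $m'\ge m+\Delta$, (3) gives $\theta_{m'}\ge f(y)$. The box $Q'$ has been bisected by then, so the list contains a proper descendant of $Q'$ that contains $y$. Its bound is at most $f(y)$, so it is eligible in Step 2. Since the algorithm selects an eligible box of least volume, every box selected from iteration $m+\Delta$ onward has depth greater than $\min\{e,D\}$.

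Set $m_0:=0$. Given $m_j$ with $j<D$, let $m$ be the first iteration from $m_j$ onward whose box is not coarse, and set $m_{j+1}:=m+\Delta$. By induction, every box selected from iteration $m_j$ onward has depth at least $j$. At most $N_c$ iterations are skipped in total. For large $C$ we have $l\ge2(N_c+D+1)$, and hence

$$m_D\le N_c+D\Delta\le N_c+D+\frac{l+1}4\le l-1 .$$

The same estimate shows that all the iterations used in this construction exist.

The last selected box therefore has depth at least $D$. Its ancestor of depth $D$ contains the output $x$ and a point $y$ as in (10). Thus $\|x-y\|\le\tau_0<\epsilon$ and $f(y)\le f^*+\eta+\tau_0\le f^*+\epsilon$. ∎

For a fixed rational problem, an order of $O(\epsilon^{-1/2}\log^3(1/\epsilon))$ therefore suffices with $l=O(\log(1/\epsilon))$. By Theorem 1, the exponent $1/2$ cannot be lowered even if $l$ is allowed to be any power of $\log(1/\epsilon)$.

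## VIII. Conclusion

For rational problems and orders above a large multiple of $\log(1/\epsilon)$, the worst-case number of branches is $1+(\epsilon k^2)^{-(n-1)}$, up to logarithmic factors. The algorithm of Mohammadi and Peet attains this bound unchanged, and no choice of boxes certifies the optimal value with fewer in the worst case. Below logarithmic order, the exponent of $1/\epsilon$ is unbounded already in three variables.

We have not determined the exact logarithmic factors, and the constant in Theorem 3 is not explicit. The lower bounds concern boxes and the subroutine $B_k$ with the given constraints. They do not cover methods that first reformulate the constraints.

## Appendix

The following lemma adapts the method of Zhao and Gan [8]. They take a Positivstellensatz certificate of polynomial size, remove the products of constraints using Newman's approximation [18], and finish with a Chebyshev polynomial. Their constants depend on the constraints. We need uniformity in the constraints, which we obtain from heights. We also use polynomial identities in place of their analytic certificates, which gives the logarithmic order in (a).

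**Lemma 6.** For all $n,s$ and $d\ge2$ there is a constant $C_0$ with the following property. Let $F,g_1,\dots,g_s$ be rational, of degree at most $d$ and height at most $H$, where $H\ge2$. Let $M^{(k)}$ be the cone for the box $[-1,1]^n$, and let $S_0$ be the set of points of this box where all $g_i\ge0$.

(a) If $S_0=\emptyset$, then $-1\in M^{(k)}$ for all $k\ge C_0\log H$.

(b) If $F>0$ on $S_0$, $\|F\|_1\le1/4$ and $0<\delta\le1/2$, then $F+2\delta\in M^{(k)}$ for all $k\ge C_0\,\delta^{-1/2}\log^2H$.

*Proof.* In case (a), take $F=0$, so that $F>0$ on $S_0$ in both cases. Implied constants depend only on $n,s,d$. List the $g_i$ and the $1-\xi_j^2$ as $G_1,\dots,G_r$. Scale them by positive rationals so that $\|G_i\|_1\le1/2$ and their heights are $H^{O(1)}$.

*Step 1: a certificate of polynomial size.* Let $\mathbf c$ be the coefficient vector of $(F,G_1,\dots,G_r)$. Let $\varphi(\mathbf c)$ be the infimum of $\sum_I(\|\sigma_I\|_1+\|\sigma_I'\|_1)$ over all identities (6) that obey the fixed degree bound.

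The SOS conditions can be written with Gram matrices. By quantifier elimination, the graph of $\varphi$ is therefore described by sign conditions on finitely many integer polynomials $P_j(\mathbf c,y)$, which depend only on $n,s,d$. For our $\mathbf c$, these conditions define a single value of $y$. That value must be a root of some $P_j(\mathbf c,\cdot)$ that is not identically zero. Clearing denominators and using Cauchy's root bound gives $\varphi(\mathbf c)\le H^{O(1)}$. Fix an identity (6) of size $H^{O(1)}$.

Put $\rho:=4^{-a}$ and $\tilde G_i:=G_i+\rho$ for an integer $a\ge1$. Then $\|\tilde G_i\|_1\le1$ and $\|\tilde G^I-G^I\|_1\le r\rho$. For a suitable $a=O(\log H)$, the polynomials $V:=\sum_I\sigma_I\tilde G^I$ and $V':=\sum_I\sigma_I'\tilde G^I$ therefore satisfy

$$FV=1+V'+e,\qquad\|e\|_1\le\tfrac12,\qquad\|V\|_1\le H^{O(1)}.\tag{11}$$

*Step 2: Newman's polynomials.* Choose an integer $J=O(1)$ such that $c:=4\cdot9^{-J}$ satisfies $(1+c)^r\le2$. Define univariate polynomials $p,q,R$ of degree $O(a)$ by

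$$\Phi(y):=\prod_{j=0}^a(y+2^{-j})^{2J}=p(y^2)+y\,q(y^2),\qquad R(t):=\prod_{j=0}^a(4^{-j}-t)^J .$$

Computing $\Phi(y)\Phi(-y)$ in two ways gives

$$t\,q(t)^2=p(t)^2-R(t)^2.\tag{12}$$

If $2^{-a}\le y\le1$, then $|y-2^{-j}|\le(y+2^{-j})/3$ for some $j$. Hence $0\le\Phi(-y)\le9^{-J}\Phi(y)$ and $p(y^2)\ge\Phi(y)/2$. The coefficients of $q$ are nonnegative. It follows that

$$R(t)^2\le c\,p(t)^2,\qquad q(t)^2\ge q(0)^2\qquad(\rho\le t\le1).\tag{13}$$

Moreover, $q(0)=\Phi'(0)\ge\Phi(0)=2^{-Ja(a+1)}$ and $\|q\|_1\le\Phi(1)=O(1)$.

*Step 3: removing the products.* Write $X\succeq Y$ if $X-Y\in M^{(k')}$ with $k'=O(\log H)$. This relation is preserved by addition, and by a bounded number of multiplications by SOS polynomials of degree $O(\log H)$.

By the Markov–Lukács theorem, a polynomial $\psi$ that is nonnegative on $[\rho,1]$ can be written as $s_0+s_1\cdot(t-\rho)+s_2\cdot(1-t)$. Here the $s_j$ are SOS and all terms have degree at most $\deg\psi+1$. Now $\tilde G_i-\rho=G_i\succeq0$, and $1-\tilde G_i\succeq0$ by (4). Writing $p_i:=p(\tilde G_i)$, and similarly $q_i$ and $R_i$, we obtain from (13)

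$$c\,p_i^2\succeq R_i^2,\qquad q_i^2\succeq q(0)^2 .$$

Replacing one factor at a time gives, for $I'\subset I$,

$$c^{|I'|}\prod_{i\in I}p_i^2\ \succeq\ \prod_{i\in I'}R_i^2\prod_{i\in I\setminus I'}p_i^2 .$$

Using (12), expanding, and discarding the terms with $|I'|$ even and positive, we find

$$\tilde G^I\prod_{i\in I}q_i^2=\prod_{i\in I}(p_i^2-R_i^2)\succeq\Bigl(1-\sum_{I'\subset I,\ |I'|\text{ odd}}c^{|I'|}\Bigr)\prod_{i\in I}p_i^2\succeq0 .$$

Thus the square $W:=\prod_{i=1}^r(q_i/q(0))^2$ satisfies $W\tilde G^I\succeq0$ for every $I$. Replacing one factor at a time also gives $W\succeq1$.

Put $U:=2WV$. By (11), $FU=W+2WV'+W(1+2e)$, and $1+2e\succeq0$ by (4). Therefore

$$U\succeq0,\qquad FU\succeq1,\qquad\|U\|_1\le Z,\tag{14}$$

for some $Z\ge1$ with $\log Z=O(\log^2H)$. When $F=0$, this proves (a).

*Step 4: removing the multiplier $U$.* Let $m:=\lceil\delta^{-1/2}\log(2Z)\rceil$, and let $T_m$ be the Chebyshev polynomial of degree $m$. Then $T_m(1+2\delta)\ge\frac12(1+\sqrt\delta)^m\ge Z$. Define

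$$P(y):=\frac{T_m(1-2y)^2}{T_m(1+2\delta)^2},\qquad\alpha(y):=y+\delta+P(y)+(2y)^{4m},\qquad\beta(y):=\alpha(y)-ZyP(y).$$

We check that $\alpha$ and $\beta$ are nonnegative on $\mathbb R$.

For $\alpha$, only $y\le-\delta$ needs attention. Since $T_m(t)/t$ is nondecreasing for $t\ge1$, we have $P(y)\ge(1-2y)/(1+2\delta)\ge|y|$ there.

For $\beta$ there are three cases.

- If $y\le0$, then $\beta(y)\ge\alpha(y)$.
- If $0\le y\le1$, then $ZyP(y)\le y$.
- If $y\ge1$, then $ZyP(y)\le y\,T_m(2y-1)^2\le y(4y)^{2m}\le(2y)^{4m}$.

Nonnegative univariate polynomials are SOS, so $\alpha(F)$, $\beta(F)$ and $P(F)$ are SOS of degree $O(m)$. Direct expansion gives

$$F+2\delta=\alpha(F)\Bigl(1-\frac UZ\Bigr)+\beta(F)\frac UZ+P(F)(FU-1)+\bigl(\delta-(2F)^{4m}\bigr).$$

Here $\|(2F)^{4m}\|_1\le2^{-4m}\le m^{-2}\le\delta$. By (4) and (14), all four terms lie in $M^{(k)}$ for some $k=O(m+\log H)=O(\delta^{-1/2}\log^2H)$. This proves (b). ∎
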